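# A CLASSIFICATION OF SPARSE LATENT VARIABLE COSTS WITH JOINT HYPERPRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wipf, Palmer, Rao and Kreutz-Delgado proposed two tests for a sparse Bayesian cost function. Its local minima should be sparse, and data generated by one dictionary column should produce a single minimum, located on that column. Their main theorem states that, among separable differentiable penalties on the latent variances, only nondecreasing linear ones pass. This paper drops both separability and differentiability. A continuous joint penalty passes both tests, for all dictionaries and noise levels, if and only if it equals $g(\sum_i\gamma_i)$, where $g$ is nondecreasing and convex and $g(t)+\log t$ is concave. This family is infinite-dimensional. It contains proper hyperpriors that coincide with sparse Bayesian learning (SBL) on any prescribed bounded set. For separable penalties, the second test alone is shown to force linearity. Finally, the second test is extended to noisy data, and the exact noise radius of every linear penalty is computed for every dictionary.

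***Index Terms***— sparse representations, joint hyperpriors, latent variable models, local minima, Bayesian learning

## 1. INTRODUCTION

Consider the observation model
$$y=\Phi x+\epsilon,\qquad \epsilon\sim\mathcal N(0,\lambda I),$$
where $\lambda>0$ and $\Phi\in\mathbb R^{N\times M}$ has unit-norm columns $\phi_i$. Given latent variances $\gamma\in\mathbb R_+^M$, let $x\sim\mathcal N(0,\Gamma)$ with $\Gamma=\operatorname{diag}(\gamma)$. Give $\gamma$ a possibly improper hyperprior proportional to $e^{-F(\gamma)/2}$. Type II estimation minimizes
$$\mathcal L(\gamma)=y^T\Sigma^{-1}y+\log\det\Sigma+F(\gamma),\qquad \Sigma=\lambda I+\Phi\Gamma\Phi^T, \tag{1}$$
and returns $\hat x=\Gamma\Phi^T\Sigma^{-1}y$. The choice $F=0$ is SBL [9].

Wipf, Palmer, Rao and Kreutz-Delgado [10] judged $F$ by the two conditions recalled in Section 3. For $F=\sum_i f(\gamma_i)$ with $f$ differentiable, their Theorem 2 states that both hold exactly when $f(z)=\alpha z$ with $\alpha\ge0$, up to a constant. The main proofs were deferred to a separate manuscript, and nothing below relies on them. Their paper ends by asking which prior to choose once separability is given up.

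Subsequent analyses of (1) have kept the hyperprior factorial. Concavity of $\log\det\Sigma+F$, together with monotonicity, gives sparse local minima [12, 13, 14]. In the noiseless limit, a single minimum is known for sufficiently unequal coefficient magnitudes [13], and localization bias is studied in [11]. More recent work treats mean squared error [2] and the coordinatewise optimality conditions of general factorial hyperpriors [8]. Recovery guarantees in noise are available for stepwise algorithms related to SBL [1] and for the global optimum with many snapshots [7]. Joint hyperpriors that divide a total scale among the coefficients are common in Bayesian regression [3, 15], but we know of no classification of joint hyperpriors by the two conditions.

We give such a classification, and extend the theorem of [10] in three ways.

- Theorem 1 finds all continuous $F$ that satisfy both conditions at every noise level. They depend only on the total variance $t$. For smooth $F=g(t)$ the criterion is $g'\ge0$ and $0\le g''\le t^{-2}$.
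- Corollary 1 obtains the conclusion of [10] from the second condition alone, at one noise level and one dictionary size, without differentiability.
- Theorem 2 gives the exact amount of noise under which a linear penalty keeps a unique, correctly supported stationary point.

## 2. A JOINT COST FUNCTION

Throughout, $F$ is a real function on finitely supported nonnegative sequences, continuous on each $\mathbb R_+^M$. It does not depend on $\Phi$, $y$ or $\lambda$. No symmetry, monotonicity or smoothness is assumed.

Write $|\gamma|=\sum_i\gamma_i$, and let $\mathcal L_\alpha$ be (1) with $F=\alpha|\gamma|$, $\alpha\ge0$. Put
$$u=\Sigma^{-1}y,\qquad q_i=\phi_i^Tu,\qquad S_{ij}=\phi_i^T\Sigma^{-1}\phi_j .$$
The gradient and Hessian are standard [6, 8]:
$$\partial_i\mathcal L_\alpha=S_{ii}-q_i^2+\alpha,\qquad H_{ij}=2q_iq_jS_{ij}-S_{ij}^2. \tag{2}$$
A point is *stationary* if all partial derivatives are nonnegative and those on its support vanish. The substitution $(y,\gamma,\alpha)\mapsto(y/\sqrt\lambda,\gamma/\lambda,\alpha\lambda)$ reduces questions about $\mathcal L_\alpha$ to $\lambda=1$.

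We first record what stationarity implies relative to one column. Take $\lambda=1$ and choose orthonormal coordinates in which $\phi_1=(1,0)$, $\phi_j=(c_j,v_j)$ and $y=(\omega,\xi)$. Define
$$a=\sum_{j>1}\gamma_jc_j^2,\qquad b=\sum_{j>1}\gamma_jc_jv_j,\qquad C=\sum_{j>1}\gamma_jv_jv_j^T,\qquad A=I+C,$$
$$\sigma=1+\gamma_1+a-b^TA^{-1}b,\qquad p=(\omega-b^TA^{-1}\xi)/\sigma .$$

**Lemma 1.** At a stationary point of $\mathcal L_\alpha$, we have $p^2\le\alpha+1/\sigma$ and
$$\operatorname{tr}(CA^{-1})+\alpha\operatorname{tr}C+2\alpha\|A^{-1}b\|^2\le \xi^TCA^{-2}\xi+2p\,b^TA^{-2}\xi. \tag{3}$$
In particular, if $y$ is a multiple of $\phi_1$ and no other column is parallel to $\phi_1$, then $\gamma_j=0$ for all $j>1$.

*Proof:* The number $\sigma$ is the Schur complement of $A$ in $\Sigma$. Hence $S_{11}=1/\sigma$ and $q_1=p$, which gives the first inequality.

For $r\in[0,1]$, multiply every $\gamma_j$ with $j>1$ by $r$, and adjust $\gamma_1$ to keep $\sigma$ fixed. Schur complements are monotone in $\Sigma$, so this does not decrease $\gamma_1$ and the path is feasible. With $A_r=I+rC$, the cost along it is, up to a constant,
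$$\xi^TA_r^{-1}\xi+\log\det A_r+\frac{(\omega-rb^TA_r^{-1}\xi)^2}{\sigma}+\alpha\left(r\operatorname{tr}C+r^2b^TA_r^{-1}b\right).$$
Its derivative at $r=1$ is
$$\operatorname{tr}(CA^{-1})-\xi^TCA^{-2}\xi-2p\,b^TA^{-2}\xi+\alpha\left(\operatorname{tr}C+b^T(A^{-1}+A^{-2})b\right).$$
Stationarity makes this nonpositive, and $A^{-1}\succeq A^{-2}$ gives (3). If $\xi=0$, then (3) forces $C=0$. ■

## 3. PERFORMANCE CONDITIONS

A *dictionary* will mean a rank-$N$ matrix with $2\le N<M$ and unit-norm columns, no two of them parallel. Minimizers are taken over $\mathbb R_+^M$ and need not be strict. We use the following precise form of the conditions of [10].

**Condition 1.** *For every $y$, each local minimizer of $\mathcal L$ has at most $N$ nonzero entries.*

**Condition 2.** *If $y=\omega\phi_i$ with $\omega\in\mathbb R$, then $\mathcal L$ has exactly one local minimizer. It is a global minimizer and a multiple of the coordinate vector $e_i$.*

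Condition 2 is phrased through the support because $\hat x$ is always shrunk when $\lambda>0$. For $y=0$ it applies to every $i$, so the minimizer is $0$.

The necessity proofs use the following *trapping argument*. Let $T\subset\mathbb R_+^M$ be compact, with boundary $\partial T$ relative to the orthant. Suppose $\mathcal L(z)<\min_{\partial T}\mathcal L$ for some $z\in T$. Then every minimizer over $T$ is a local minimizer of $\mathcal L$, and this remains true after small changes to $(\Phi,y)$. The initial matrix may have repeated columns, since every $N\times M$ matrix with unit columns is a limit of dictionaries. Nearly redundant dictionaries were already suggested as a source of counterexamples in [10].

## 4. PERFORMANCE ANALYSIS

Lemmas 2–6 establish necessity, and Lemma 7 establishes sufficiency. Set $g(t)=F(te_1)$.

**Lemma 2.** Suppose Condition 2 holds for one $\lambda$ and all dictionaries of one size $N\times M$. Then:

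1. $\psi(r)=g(1/r-\lambda)-\log r$ is convex and nonincreasing on $(0,1/\lambda]$.
2. $F(\gamma)\ge g(|\gamma|)$ on $\mathbb R_+^M$, with equality if $\gamma$ has at most two nonzero entries.

*Proof:* Let $g_i(t)=F(te_i)$, and define $\psi_i$ from $g_i$ in the same way. For $y=\sqrt w\,\phi_i$, the cost at $te_i$ is $wr+\psi_i(r)$ plus a constant, where $r=1/(\lambda+t)$. By Condition 2 it has a unique minimizer $r_i(w)$, and $r_i(0)=1/\lambda$.

Comparing two values of $w$ shows that $r_i$ is nonincreasing. Its one-sided limits are minimizers, so it is continuous. For every $r$ and $w>0$,
$$r_i(w)\le r+\frac{\psi_i(r)-\psi_i(1/\lambda)}{w},$$
so $r_i(w)\to0$ as $w\to\infty$. Thus each $r\in(0,1/\lambda]$ equals $r_i(w)$ for some $w\ge0$. Consequently $\psi_i$ has a supporting line of nonpositive slope at every point, which proves part 1.

Given $t$, choose $w$ with $r_i(w)=1/(\lambda+t)$. Then $te_i$ is a global minimizer for every dictionary. Let all columns tend to $\phi_i$. In the limit, $\Sigma$ depends only on $|\gamma|$, so $F(\gamma)\ge g_i(t)$ whenever $|\gamma|=t$. It follows that all $g_i$ equal $g$, and that $F(\gamma)\ge g(|\gamma|)$.

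Suppose, after relabeling, that $h=h_1e_1+h_2e_2$ has $F(h)>g(t)$, where $h_1,h_2>0$ and $t=|h|$. Choose $w>0$ for this $t$. Take $\phi_1=\phi_2$ and $y=\sqrt w\,\phi_1$, and let all other columns equal one unit vector orthogonal to $\phi_1$. With $s=\gamma_1+\gamma_2$ and $s'=|\gamma|-s$, the cost is, up to a constant,
$$\frac{w}{\lambda+s}+\log\frac{(\lambda+s)(\lambda+s')}{\lambda}+F(\gamma)\ \ge\ wr+\psi(r),\qquad r=\frac1{\lambda+|\gamma|}.$$
Equality holds exactly when $s'=0$ and $F(\gamma)=g(|\gamma|)$. The global minimizers therefore lie on the segment from $te_1$ to $te_2$. They include $te_2$ and exclude $h$.

The trapping argument now applies to $T=\{\gamma\ge0:|\gamma|\le2t,\ \gamma_1\le h_1\}$. A nearby dictionary has a local minimizer in $T$, although its global minimizer $te_1$ lies outside $T$. This contradicts Condition 2. ■

**Lemma 3.** If the hypothesis of Lemma 2 holds for every $\lambda$, then $g$ is convex and nondecreasing.

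*Proof:* Substitute $\tau=\lambda-\lambda^2r$ in part 1 of Lemma 2. The function
$$g\!\left(\frac{\tau}{1-\tau/\lambda}\right)-\log(1-\tau/\lambda)$$
is convex and nondecreasing on $[0,\lambda)$. It converges pointwise to $g(\tau)$ as $\lambda\to\infty$. ■

To go beyond two nonzero entries, we need stable points at which adding the correct column gives almost no first-order gain.

**Lemma 4.** Fix $\lambda,\eta>0$, $\alpha\ge0$, $n\ge2$ and $z\in(0,\infty)^n$. There are a unit-norm basis $\Phi$ of $\mathbb R^n$ and a vector $y\ne0$ such that $z$ is stationary for $\mathcal L_\alpha$ with $H\succ0$. Moreover, at $z$, the vector $\phi=y/\|y\|$ satisfies
$$\phi^T\Sigma^{-1}\phi-(\phi^Tu)^2+\alpha>-\eta. \tag{4}$$

*Proof:* Let $t=|z|$, $G=(1-\varepsilon)\mathbf 1\mathbf 1^T+\varepsilon I$ and $\Phi=G^{1/2}$, with $\varepsilon\downarrow0$. All columns tend to $\bar e=\mathbf 1/\sqrt n$. With $Z=\operatorname{diag}(z)$,
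$$S=G(\lambda I+ZG)^{-1}=\frac{\mathbf 1\mathbf 1^T}{\lambda+t}+O(\varepsilon).$$
Choose $y$ so that $q_i=\sqrt{S_{ii}+\alpha}$ for all $i$. Then $z$ is stationary, and $q_i=q_0+O(\varepsilon)$ with $q_0=\sqrt{\alpha+1/(\lambda+t)}$.

For $i\ne j$, we have $\|\phi_i-\phi_j\|^2=2\varepsilon$ and $\Phi^T(\phi_i-\phi_j)=\varepsilon(e_i-e_j)$. The Woodbury identity gives $S_{ii}+S_{jj}-2S_{ij}=2\varepsilon/\lambda+O(\varepsilon^2)$. Hence
$$q_iq_j-S_{ij}=\alpha+\varepsilon/\lambda+O(\varepsilon^2)\qquad(i\ne j),$$
while $q_i^2-S_{ii}=\alpha$.

Put $v_i=q_i^2$ and $\delta=(\alpha+\varepsilon/\lambda)^2-\alpha^2$. Since $H_{ij}=v_iv_j-(q_iq_j-S_{ij})^2$,
$$H=vv^T-(\alpha^2+\delta)\mathbf 1\mathbf 1^T+\delta I+o(\delta).$$
Now $\mathbf 1=v/q_0^2+O(\varepsilon)$ and $\alpha<q_0^2$, so
$$(\alpha^2+\delta)\mathbf 1\mathbf 1^T\preceq vv^T+O\big((\alpha^2+\delta)\varepsilon^2\big)I.$$
The error is $o(\delta)$ both when $\alpha>0$ and when $\alpha=0$. Thus $H\succ0$ for small $\varepsilon$.

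Finally, $\|G^{-1/2}\|=\varepsilon^{-1/2}$ gives $u=G^{-1/2}q\to q_0\bar e$. Therefore $y\to(\lambda+t)q_0\bar e$, and the left side of (4) tends to zero. ■

**Lemma 5.** Suppose $g$ is convex and nondecreasing, and both conditions hold for one $\lambda$ and all dictionaries with $M\ge3$ columns. Then $F(\gamma)=g(|\gamma|)$ on $\mathbb R_+^M$.

*Proof:* Let $B(\gamma)=F(\gamma)-g(|\gamma|)$, which is nonnegative by Lemma 2. Suppose $B(h)>0$, and choose $h$ with the smallest possible support. Relabel that support as $\{1,\dots,m\}$. Lemma 2 gives $m\ge3$. After a small rescaling of $h$, we may assume that $g$ is differentiable at $t=|h|$. Set
$$n=m-1,\qquad \alpha=g'(t),\qquad R(\gamma)=\sum_{j>m}\gamma_j,$$
$$\pi(\gamma)=(\gamma_1,\dots,\gamma_{n-1},\gamma_n+\gamma_m,0,\dots,0),\qquad z=\pi(h).$$
By minimality, $B$ vanishes on the face $P$ of vectors supported in $\{1,\dots,n\}$. Convexity of $g$ then gives
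$$\mathcal L(\gamma)-\mathcal L(z)\ge\mathcal L_\alpha(\gamma)-\mathcal L_\alpha(z)+B(\gamma). \tag{5}$$
We use two dictionaries, both with $N=n$.

*Step 1: Condition 1 implies that, for some $c>0$,*
$$B(\gamma)+R(\gamma)\ge c\,\gamma_m\quad\text{for all }\gamma\ge0\text{ near }z. \tag{6}$$

Take $\phi_j=e_j$ for $j\le n$. For $\zeta\in P$ near $z$, choose a subgradient $\alpha_\zeta$ of $g$ at $|\zeta|$, and define
$$(y_\zeta)_j=(\lambda+\zeta_j)\sqrt{\alpha_\zeta+1/(\lambda+\zeta_j)}.$$
Differentiability at $t$ gives $y_\zeta\to y_z$ as $\zeta\to z$. With data $y_\zeta$, the restriction of $\mathcal L_{\alpha_\zeta}$ to $P$ is separable, and its $j$th derivative changes sign only at $\zeta_j$. By convexity of $g$, the point $\zeta$ therefore minimizes $\mathcal L$ over $P$.

For the moment take $y=y_z$, $\phi_m=e_n$, and $\phi_j\perp u$ for $j>m$, with $u$ evaluated at $z$. Then $\mathcal L_\alpha$ depends only on $\pi(\gamma)$ and $(\gamma_j)_{j>m}$. In these variables it has a strict local minimum at $(z,0)$. Indeed, by (2), the first group has zero gradient and a positive diagonal Hessian, and the second has positive partial derivatives.

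Choose $0<\rho<\min_{j\le n}h_j$ small enough for this strict minimum to hold throughout
$$T=\{\gamma\ge0:\ \|\pi(\gamma)-z\|_1+R(\gamma)\le\rho,\ \ \gamma_m\le h_m\}.$$
Every point of $T$ has its first $n$ entries positive. A point of $\partial T$ either has $(\pi(\gamma),R(\gamma))\ne(z,0)$ or equals $h$. In both cases (5) gives $\mathcal L(\gamma)>\mathcal L(z)$, so the trapping argument applies.

Replace $\phi_m$ by $e_n\cos\vartheta+e_1\sin\vartheta$, with $\vartheta>0$ small and fixed. Perturb the later columns slightly to obtain a dictionary. The trap persists, also for data $y_\zeta$ with $\zeta$ near $z$. For data $y_z$, (2) now gives
$$\partial_m\mathcal L_\alpha(z)=-u_1u_n\sin2\vartheta<0.$$

For data $y_\zeta$, a minimizer over $T$ is a local minimizer whose first $n=N$ entries are positive. By Condition 1 it lies in $P$. Hence $\mathcal L(\gamma)\ge\mathcal L(\zeta)$ for every $\gamma\in T$.

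Given $\gamma$ near $z$, apply this with $\zeta=(\gamma_1,\dots,\gamma_n,0,\dots,0)$. The slopes of $g$ near $t$ tend to $\alpha$, so, as $\gamma\to z$,
$$0\le B(\gamma)+\sum_{j\ge m}\big(\partial_j\mathcal L_\alpha(z)+o(1)\big)\gamma_j .$$
The coefficient of $\gamma_m$ has a negative limit, and the others are bounded. Since $B\ge0$, this proves (6).

*Step 2: (6) contradicts Condition 2.*

Inequality (6) concerns $F$ alone, so we may change the dictionary. Let $c_0=\min\{1,1/(2\lambda+2t)\}$. Take $\phi_1,\dots,\phi_n$ and $y$ from Lemma 4 with $\eta=cc_0$, and put $\phi_m=y/\|y\|$. By Lemma 1, $\phi_m$ is parallel to none of the first $n$ columns, because $z$ is stationary for that basis and $n\ge2$.

Complete the dictionary with columns nearly orthogonal to $u$. Since $S_{jj}\ge1/(\lambda+t)$, they can be chosen with $\partial_j\mathcal L_\alpha(z)>c_0$. The point $z$ locally minimizes $\mathcal L_\alpha$ on $P$. Thus (4)–(6) give, for $\gamma$ near $z$,
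$$\mathcal L(\gamma)-\mathcal L(z)\ge B-cc_0\gamma_m+c_0R\ge c_0(B+R-c\gamma_m)\ge0.$$
So $z$ is a local minimizer with $n\ge2$ nonzero entries, although $y$ is a multiple of $\phi_m$. ■

**Lemma 6.** Let $F=g(|\gamma|)$ with $g$ continuous and nondecreasing. If Condition 1 holds for all $\lambda$ and all dictionaries, then $g+\log$ is concave on $(0,\infty)$.

*Proof:* Otherwise $g+\log$ falls strictly below one of its chords. The same is true of $g(s)+\log s-\eta s^2$ for small $\eta>0$. Subtract the chord of this function and take an interior minimizer $t$. This yields a smooth local minorant $g_0$ of $g$ with
$$g_0(t)=g(t),\qquad \beta:=g_0''(t)=t^{-2}+2\eta.$$
Monotonicity of $g$ gives $\alpha:=g_0'(t)\ge0$.

It suffices to construct a stationary point of $\mathcal L_\alpha$ with $N+1$ positive entries, total variance $t$, and $H+\beta\mathbf 1\mathbf 1^T\succ0$. Such a point is a local minimizer for the penalty $g_0$, and hence for $g$.

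Let $N=n+1$, with orthonormal basis $e_0,\dots,e_n$, and let $n$ be large. Put
$$\lambda=n^{-2},\qquad \tau=t-n\lambda,\qquad \bar e=n^{-1/2}(e_1+\dots+e_n).$$
Use the columns $e_1,\dots,e_n$, each with variance $\lambda$. Add two columns $\phi_\pm=\pm ce_0+s\bar e$, each with variance $\tau/2$, where $c=\sqrt{1-s^2}$. Choose $s\in(0,1)$, by the intermediate value theorem, to solve
$$s^2\left(n\alpha+\frac{n-1}{2\lambda}\right)=\alpha+\frac{c^2}{\lambda+\tau c^2}. \tag{7}$$
The right side is bounded, so $s^2=O(\lambda/n)$.

The eigenvalues of $\Sigma$ are $\lambda+\tau c^2$ along $e_0$, $2\lambda+\tau s^2$ along $\bar e$, and $2\lambda$ on the remaining directions. Choose $y=\Sigma u$ with $u=q\sqrt n\,\bar e$, where $q>0$ and
$$q^2=\alpha+\frac{1-1/n}{2\lambda}+\frac1{n(2\lambda+\tau s^2)}.$$
This equation is stationarity for $e_1,\dots,e_n$, and (7) is stationarity for $\phi_\pm$.

As $n\to\infty$, we have $2\lambda q^2\to1$ and
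$$q_\pm\to\sqrt{\alpha+1/t},\qquad S_{++}=S_{--}\to1/t,\qquad S_{+-}\to-1/t.$$
For $1\le i,j\le n$, uniformly,
$$2\lambda S_{ij}=\delta_{ij}+O(n^{-2}),\qquad S_{j\pm}=O\big(1/(n\sqrt\lambda)\big).$$
By (2), $4\lambda^2(H_{ij})_{i,j\le n}=I+o(1)$ in operator norm, and $2\lambda H_{j\pm}=O(1/n)$.

Write a direction as $(2\lambda w,d_+,d_-)$ with $w\in\mathbb R^n$. Then $|2\lambda\mathbf 1^Tw|=o(1)\|w\|$. The quadratic form of $H+\beta\mathbf 1\mathbf 1^T$ is therefore
$$\|w\|^2+\frac{2(\alpha+1/t)}{t}(d_+-d_-)^2+(\beta-t^{-2})(d_++d_-)^2+o(1)\big(\|w\|^2+d_+^2+d_-^2\big).$$
This is positive definite for large $n$, contradicting Condition 1. ■

For sufficiency we move in a direction that preserves the data term, as in [12, 13]. Those proofs conclude by concavity of $\log\det\Sigma+F$, which can fail here. We use stationarity to bound the change in total variance instead.

**Lemma 7.** Let $F=g(|\gamma|)$, where $g$ is continuous, nondecreasing and convex, and $g+\log$ is concave. Then both conditions hold for every $\lambda$ and every dictionary. In addition, the active columns at any local minimizer are linearly independent, and $y=\omega\phi_i$ produces only one stationary point.

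*Proof:* Convexity of $g$ and concavity of $g+\log$ force the one-sided derivatives of $g$ to agree. Hence $g\in C^1[0,\infty)$. Every stationary point of $\mathcal L$, with $t=|\gamma|$, is then stationary for $\mathcal L_\alpha$ with $\alpha=g'(t)\ge0$.

If $y=\omega\phi_i$, Lemma 1 places each stationary point on the $i$th axis. There the derivative has the sign of
$$(\lambda+t)+(\lambda+t)^2g'(t)-\omega^2,$$
which is strictly increasing in $t$. So there is at most one stationary point. A global minimizer exists because $\mathcal L$ is coercive. This proves Condition 2.

Now let $y$ be arbitrary, and suppose a local minimizer has dependent active columns. Take a minimal dependence $\sum_j\nu_j\phi_j=0$ among them. It involves at least three columns. On the support $q_j^2=S_{jj}+\alpha>0$, so we may put
$$d_j=\nu_j/q_j,\qquad D=\sum_jd_j\phi_j\phi_j^T,\qquad E=\Sigma^{-1/2}D\Sigma^{-1/2},\qquad \delta=\sum_jd_j,$$
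with $d_j=0$ outside the dependence. Then $Du=0$. Also $D\ne0$: in the basis formed by all but one column of the dependence, the remaining column contributes off-diagonal entries that nothing cancels.

Stationarity gives $\operatorname{tr}E+\alpha\delta=u^TDu=0$. With $K=\Phi\Gamma\Phi^T$, we also have $\delta=\operatorname{tr}D=\lambda\operatorname{tr}E+\operatorname{tr}(KE)$. Therefore
$$(1+\lambda\alpha)|\delta|=|\operatorname{tr}(KE)|\le\|K\|_F\|E\|_F<t\|E\|_F. \tag{8}$$
The last inequality is strict because $\operatorname{tr}K=t$ and $K$ has rank at least two.

Since $(\Sigma+sD)u=y$, the data term is constant along $\gamma+sd$. Concavity of $g+\log$ now gives
$$\begin{aligned}
\mathcal L(\gamma+sd)-\mathcal L(\gamma)&\le\log\det(I+sE)+s\alpha\delta+\frac{s\delta}{t}-\log\Big(1+\frac{s\delta}{t}\Big)\\
&=-\frac{s^2}{2}\Big(\|E\|_F^2-\frac{\delta^2}{t^2}\Big)+O(s^3).
\end{aligned}$$
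By (8), this is negative for small $s\ne0$, a contradiction. ■

Lemmas 3, 5, 6 and 7 together prove the classification.

**Theorem 1.** *A continuous penalty $F$ satisfies Conditions 1 and 2 for every $\lambda>0$ and every dictionary if and only if*
$$F(\gamma)=g\Big(\sum_i\gamma_i\Big),$$
*where $g$ is nondecreasing and convex on $[0,\infty)$, and $g(t)+\log t$ is concave on $(0,\infty)$.*

In the separable case much weaker hypotheses suffice.

**Corollary 1.** *Fix $\lambda>0$ and $2\le N<M$. Let $F=\sum_{i=1}^Mf_i(\gamma_i)$ with each $f_i$ continuous. Condition 2 holds for all $N\times M$ dictionaries if and only if $F=\alpha|\gamma|+\text{const}$ with $\alpha\ge0$. In that case Condition 1 also holds.*

*Proof:* By part 2 of Lemma 2, $f_i-f_i(0)=g-g(0)$ for every $i$, and this continuous function is additive. Hence it equals $\alpha t$. By part 1, $\alpha t+\log(\lambda+t)$ is nondecreasing, so $\alpha\ge0$. Lemma 7 gives the remaining assertions. ■

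Theorem 1 also supplies costs with no separable counterpart. For any $t_0>0$, it admits
$$g(t)=\begin{cases}0,&t\le t_0,\\ t/t_0-1-\log(t/t_0),&t>t_0.\end{cases}$$
This hyperprior is proper, and its cost is exactly that of SBL on $\{|\gamma|\le t_0\}$. In the separable family, a proper hyperprior requires $\alpha>0$, which adds shrinkage at every amplitude.

## 5. PERFORMANCE IN NOISE

Condition 2 concerns data lying exactly on a column. We now allow a perturbation. Its component along that column can be absorbed into $\omega$, so only the orthogonal component matters. For a given dictionary and index $i$, put
$$\mu=\max_{j\ne i}|\phi_j^T\phi_i|,\qquad \kappa=\frac{\mu}{\sqrt{1-\mu^2}}.$$

For a convex cost, it is enough to verify the optimality conditions at the intended solution, as in [5]. Here we must also exclude all other stationary points. The next theorem shows that this costs no noise tolerance.

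**Theorem 2.** *Let $\alpha\ge0$, $\omega^2>\lambda(1+\alpha\lambda)$, and $y=\omega\phi_i+\xi$ with $\xi\perp\phi_i$. If*
$$\frac{\|\xi\|^2}{\lambda}+\kappa\left(1+\sqrt{1+4\alpha\omega^2}\right)\frac{\|\xi\|}{|\omega|}\le1+\alpha\lambda, \tag{9}$$
*then $\mathcal L_\alpha$ has exactly one stationary point, and its support is $\{i\}$. The bound is exact for every dictionary: for each norm violating (9), some $\xi\perp\phi_i$ of that norm leaves no stationary point supported in $\{i\}$.*

*Proof:* Take $\lambda=1$, $i=1$ and $\omega>0$, and use the notation of Lemma 1. Let $\sigma_*>1$ solve $\sigma_*+\alpha\sigma_*^2=\omega^2$, and set $p_*=\omega/\sigma_*$. Then
$$p_*^2=\alpha+1/\sigma_*,\qquad p_*\omega=1+\alpha\sigma_*=\tfrac12\left(1+\sqrt{1+4\alpha\omega^2}\right).$$
Thus (9) reads $\|\xi\|^2+2\kappa p_*\|\xi\|\le1+\alpha$.

*Exactness.* The only possible stationary point on the first axis is $(\sigma_*-1)e_1$. There, for $j>1$,
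$$\partial_j\mathcal L_\alpha=(1+\alpha)\|v_j\|^2-2p_*c_jv_j^T\xi-(v_j^T\xi)^2.$$
Choose $j$ with $|c_j|=\mu$, and take $\xi$ parallel to $v_j$ with $c_jv_j^T\xi\ge0$. This derivative is negative whenever (9) fails.

*A consequence of stationarity.* Assume (9). A minimizer exists by coercivity, so it remains to exclude stationary points with $\tau:=\operatorname{tr}C>0$. At such a point set
$$\rho=\frac{\tau}{1+\tau},\qquad \nu=\frac{\|\xi\|^2}{1+\alpha},\qquad \theta=1-\nu,\qquad Q=\theta\rho+\nu\rho^2.$$
By (9) and $p_*\omega\ge1+\alpha$, we have $0\le\theta\le1$ and
$$2\kappa p_*\|\xi\|\le\theta(1+\alpha),\qquad \kappa\|\xi\|\le\theta\omega/2. \tag{10}$$

Let $d=\operatorname{tr}(CA^{-1})$, so $\rho\le d\le\tau$. For each eigenvalue $s$ of $C$,
$$d-\frac{s}{(1+s)^2}\ge\frac{s^2}{(1+s)^2}+\frac{\tau-s}{1+\tau}\ge\rho^2.$$
The last step follows by factoring $\rho^2-s^2/(1+s)^2$ and using $\rho+s/(1+s)\le1+s$. Hence $\xi^TCA^{-2}\xi\le\|\xi\|^2(d-\rho^2)$. Writing $m_l=b^TA^{-l}\xi$, we obtain from (3)
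$$(1+\alpha)Q+2\alpha\|A^{-1}b\|^2\le2|pm_2|. \tag{11}$$

The block matrix with entries $a,b,C$ is positive semidefinite. Therefore $b=C^{1/2}w$ for some $w$ with $\|w\|^2\le a\le\kappa^2\tau$, and $\sigma\ge w^TA^{-1}w$. We bound the right side of (11) in two ways.

*First bound.* For $l=1,2$,
$$|m_l|\le\kappa\|\xi\|k_l,\qquad k_l=\max_{0\le s\le\tau}\frac{\sqrt{\tau s}}{(1+s)^l}.$$
Calculus gives $k_1\le\sqrt\tau/2$ and $k_2\le(3\sqrt3/16)\sqrt\tau\le0.325\sqrt\tau$.

If $\sigma\ge\sigma_*$, Lemma 1 gives $|p|\le p_*$. If $\sigma<\sigma_*$, Lemma 1 and (10) give
$$|p|\,\omega(1-\theta k_1/2)\le|p|\,|\omega-m_1|=p^2\sigma\le1+\alpha\sigma\le p_*\omega.$$
In either case $|p|(1-\theta k_1/2)\le p_*$. Combining this with (10) and (11) yields
$$Q(1-\theta k_1/2)\le\theta k_2. \tag{12}$$
This holds trivially if the factor in parentheses is nonpositive.

*Second bound.* By Cauchy–Schwarz, $m_2^2\le\|A^{-1}b\|^2\|\xi\|^2$ and
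$$m_2^2\le(w^TA^{-1}w)(\xi^TCA^{-3}\xi)\le\tfrac4{27}\sigma\|\xi\|^2.$$
Using $p^2\le\alpha+1/\sigma$, we get
$$2|pm_2|\le2\|\xi\|\sqrt{\alpha\|A^{-1}b\|^2+\tfrac4{27}}\le2\alpha\|A^{-1}b\|^2+\tfrac8{27}+\tfrac12\|\xi\|^2.$$
So (11) also implies
$$Q\le\frac\nu2+\frac8{27}. \tag{13}$$

*The case $\tau\le3/2$.* Since $Q\ge\rho^2>0$, (12) forces $\theta>0$. Using $Q\ge\theta\rho$, it then gives $\rho(1-k_1/2)\le k_2$.

If $\tau\le1/3$, then $k_1=\rho$ and $k_2=\rho(1-\rho)$, so this is impossible. If $1/3\le\tau\le3/2$, it implies
$$\sqrt\tau\le0.325+0.575\,\tau.$$
This fails at both endpoints, and hence throughout the interval by concavity of the square root.

*The case $\tau\ge3/2$.* From (13), $\rho^2\le43/54$, so $\tau<9$. Also $Q\ge\rho-\nu/4$, so (13) gives
$$\theta\le\frac{4}{3(1+\tau)}+\frac5{81},\qquad \theta\sqrt\tau\le\frac23+\frac5{27}=\frac{23}{27}.$$
Substituting into (12),
$$\rho^2\le Q\le\frac{0.325\cdot23/27}{1-23/108}<0.352.$$
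But $\tau\ge3/2$ gives $\rho^2\ge0.36$. This contradiction completes the proof. ■

For SBL the criterion is
$$\frac{\|\xi\|^2}{\lambda}+\frac{2\kappa\|\xi\|}{|\omega|}\le1.$$
It does not involve $N$, $M$ or the correlations among the other columns. Let $\varphi$ be the angle between $\phi_i$ and the nearest other column, up to sign. As $\varphi\to0$ with $\omega$ and $\lambda$ fixed, the radius is asymptotic to $|\omega|\varphi/2$. To first order, this is the perturbation that places $y$ halfway between the two columns.

Theorem 2 also gives a sufficient condition for every cost in Theorem 1. If its hypotheses hold for each $\alpha$ in the bounded range of $g'$, then every stationary point has support $\{i\}$. Uniqueness follows from the calculation on the axis in Lemma 7.

## 6. DISCUSSION

Theorem 1 answers the closing question of [10], as judged by its own two conditions, for Type II costs with a continuous joint hyperprior. Such a hyperprior may control the total variance, but it must be indifferent to how that variance is divided among the columns. When it is proper, $\gamma/|\gamma|$ is uniform on the simplex, so $\gamma$ is $\ell_1$-norm symmetric in the sense of [4]. The usual preference for concave penalties produces nothing new, since the only concave members of the family are affine. The freedom lies in convex penalties, up to the sharp curvature $t^{-2}$.

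No member of the family satisfies the two-column analogue of Condition 2 for all dictionaries. To see this, take $N\ge4$ and the columns $e_1,\dots,e_N$, each with variance $1$. Put $\alpha=g'(N)$ and
$$y=(\lambda+1)\sqrt{\alpha+1/(\lambda+1)}\;\mathbf 1 .$$
Append the normalized vectors $v\pm\varepsilon\mathbf 1$ with variance $0$, where $v\perp\mathbf 1$ has distinct nonzero entries. For small $\varepsilon>0$, any $N$ columns are independent, and $y$ lies in the span of the last two. Both of their partial derivatives are positive by (2). The point supported on the first $N$ columns is therefore a strict local minimizer.

Some cases remain open. Theorem 1 requires one penalty to work at every noise level, and it does not classify joint penalties tuned to a particular $\lambda$ or $\Phi$. Penalties that are infinite on the boundary of the orthant are also outside its scope. For nonlinear $g$, we have only a sufficient noise bound, not the exact radius.

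## 7. REFERENCES

[1] S. Ament and C. Gomes, "Sparse Bayesian learning via stepwise regression," arXiv:2106.06095, 2021.

[2] A. Aravkin, J. Burke, A. Chiuso, and G. Pillonetto, "Convex vs nonconvex approaches for sparse estimation: GLasso, multiple kernel learning and hyperparameter GLasso," arXiv:1302.6434, 2013.

[3] A. Bhattacharya, D. Pati, N. Pillai, and D. Dunson, "Dirichlet–Laplace priors for optimal shrinkage," *J. Amer. Statist. Assoc.*, 110, 2015.

[4] K.-T. Fang, S. Kotz, and K. W. Ng, *Symmetric Multivariate and Related Distributions*. Chapman and Hall, 1990.

[5] J.-J. Fuchs, "Recovery of exact sparse representations in the presence of bounded noise," *IEEE Trans. Information Theory*, 51(10), 2005.

[6] A. Faul and M. Tipping, "Analysis of sparse Bayesian learning," *Advances in Neural Information Processing Systems 14*, 2002.

[7] S. Khanna and C. Murthy, "On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning," arXiv:1703.04930, 2017.

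[8] Z. Li, Y. Dong, and X. Zeng, "Sparsity via hyperpriors: A theoretical and algorithmic study under empirical Bayes framework," arXiv:2511.06235, 2025.

[9] M. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Machine Learning Research*, 1:211–244, 2001.

[10] D. Wipf, J. Palmer, B. Rao, and K. Kreutz-Delgado, "Performance evaluation of latent variable models with sparse priors," *Proc. IEEE ICASSP*, 2007.

[11] D. Wipf, R. Ramírez, J. Palmer, S. Makeig, and B. Rao, "Analysis of empirical Bayesian methods for neuroelectromagnetic source localization," *Advances in Neural Information Processing Systems 19*, 2007.

[12] D. Wipf and B. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Processing*, 52(8), 2004.

[13] D. Wipf, B. Rao, and S. Nagarajan, "Latent variable Bayesian models for promoting sparsity," *IEEE Trans. Information Theory*, 57(9), 2011.

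[14] D. Wipf and Y. Wu, "Dual-space analysis of the sparse linear model," *Advances in Neural Information Processing Systems 25*, 2012.

[15] Y. Zhang, B. Naughton, H. Bondell, and B. Reich, "Bayesian regression using a prior on the model fit: The R2-D2 shrinkage prior," *J. Amer. Statist. Assoc.*, 117, 2022.
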